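# Mini-Batch SDCA at Low Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch methods for linear classification are known to parallelize when the loss is smooth or the data is well spread. We show that a small optimal objective value $P^*$ is a third source of parallelism: the spectral norm $\sigma^2$ in the iteration bounds can be replaced by a restricted norm $\sigma_*^2\le\min\{\sigma^2,P^*\}$. We prove this for a parameter-free variant of distributed mini-batch SDCA for SVMs, and at the accelerated rate for both SVMs and logistic regression. Mini-batch SDCA with its usual fixed weights provably cannot achieve it.

## 1 Introduction

Stochastic dual coordinate ascent (SDCA) [3] trains a linear classifier by revising one dual variable at a time. To use many processors, one revises $b$ variables at once and hopes to need $b$ times fewer iterations. Takáč, Richtárik and Srebro [1], building on [2], analyzed two properties that make this happen: a smooth loss, and a small spectral norm $\sigma^2$ of the data. They showed that the two benefits combine, and that both survive when the data is partitioned across machines. Related bounds cover arbitrary samplings [4] and acceleration [5–7]. In each, correlation between the examples leaves a term that does not decrease with $b$.

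This term matters most when the regularization parameter $\lambda$ is near $1/n$, which, as [1] points out, is the usual choice when the error is low. Unless the data is well spread, the SDCA guarantees then give a linear speedup only for constant $b$. So the easiest classification problems appear to be the hardest to parallelize. For general smooth losses, a small optimal value indeed reduces the work but not the number of sequential steps [8, 9]. Is the same true of SVMs and logistic regression? Or can low error itself permit large mini-batches?

We show that it can. Let $P^*$ be the optimal objective value. At the optimum the dual variables average $O(P^*)$, so only interference within a $P^*$-fraction of the data should matter. We measure this interference by $\sigma_*^2\le\min\{\sigma^2,P^*\}$ and give two methods whose guarantees have $\sigma_*^2$ in place of $\sigma^2$. The first is mini-batch SDCA with a threshold and a line search. For the non-smooth hinge loss, with any data and any partition, its bound improves linearly up to $b=1/P^*$. On isotropic data the benefits of low error and of spread multiply.

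The second method combines the examples into random pools and caps the dual mass of each pool. This leaves the solution unchanged but improves the *global* smoothness of the problem, so it can be combined with acceleration. For $\lambda=1/n$, data separable with margin $1/B$, and constant relative accuracy, the accelerated mini-batch bound $\tilde O(n/b+\sigma\sqrt n)$ of [5, 7] becomes $\tilde O(n/b+B)$. Thus $\tilde O(1)$ passes over the data can be arranged into $\tilde O(B)$ rounds.

The closest earlier work exploits a small dual mass with methods that touch all $n$ examples in every iteration. This includes slack-constrained SVM solvers [10, 11], and entropic methods for separable data [12] and for $\nu$-SVMs [13]. When $b=n$ and the data is not spread, our bounds are of the same type as theirs. For separable data, $\tilde O(B^{2/3})$ full matrix-vector products are now known to suffice to find a separator [14]. That is fewer rounds than ours, but each round is a full pass. What is new here is the effect of low error on the mini-batch size, and its combination with spread and acceleration.

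Finally, we compare with fixed-weight SDCA and with CoCoA+ [15]. On an instance where our variant needs $O(n/b)$ iterations, fixed-weight SDCA needs $\Omega(n)$ for every $b$. CoCoA+ does benefit from low error, which gives it a provable advantage of the kind that [1] expected and observed. All our guarantees concern the duality gap.

## 2 Setup and Preliminaries

The examples $x_1,\dots,x_n\in\mathbb R^d$ have been multiplied by their labels and satisfy $\|x_i\|\le1$. For $u\in\mathbb R^n$ write $\bar u=\frac1n\sum_iu_i$. The SVM problem and its dual are

$$\min_w\ P(w):=\tfrac1n\textstyle\sum_i(1-x_i^Tw)_++\tfrac\lambda2\|w\|^2,\tag{P}$$

$$\max_{\alpha\in[0,1]^n}\ D(\alpha):=\bar\alpha-\tfrac\lambda2\|w_\alpha\|^2,\qquad w_\alpha=\tfrac1{\lambda n}\textstyle\sum_i\alpha_ix_i.\tag{D}$$

Their common value $P^*$ lies between $\min\{\lambda,1\}/2$ and $1$. The duality gap is $G(w,\alpha)=P(w)-D(\alpha)$. We aim for a gap of $\eta P^*$, where $\eta\in(0,1]$ is the relative accuracy. Since $P^*\ge D(\alpha/2)=(\bar\alpha+D(\alpha))/4$, every feasible $\alpha$ satisfies

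$$\bar\alpha\le4P^*-D(\alpha).\tag{1}$$

**Data spread.** Let $\sigma^2=\|\frac1n\sum_ix_ix_i^T\|$. For unit-norm data this is the parameter used in [1].

**Definition 1 (Restricted spectral norm).** For $q>0$ let $K_q=\{u\in[0,1]^n:\bar u\le q\}$, and put

$$\sigma_q^2=\max_{u\in K_q}\Big\|\tfrac1n\textstyle\sum_iu_ix_ix_i^T\Big\|,\qquad \sigma_*^2=\sigma_{P^*}^2,\qquad\beta_*=1+b\sigma_*^2.$$

This is a sparse eigenvalue of the Gram matrix, divided by $n$, and it is nondecreasing in $q$. Bounding, scaling and splitting $u$ give, respectively,

$$\sigma_q^2\le\min\{q,\sigma^2\},\qquad\sigma_{cq}^2\le c\,\sigma_q^2\ \ (c\ge1),\qquad\sigma_{q+q'}^2\le\sigma_q^2+\sigma_{q'}^2.\tag{2}$$

**Sampling.** In the $(C,b)$-distributed sampling of [1], the examples are split into $C$ equal parts. Each part independently contributes a uniformly random subset of size $b/C$. Standard mini-batching is the case $C=1$. We write $p=b/n$.

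An iteration reads $b$ examples and sums one vector across the machines. Our methods also make a full pass with probability $p$ per iteration. Charging $n/b$ iterations for each pass at most doubles the expected counts below.

## 3 Thresholded Mini-Batch SDCA

Let $g_i=1-x_i^Tw_\alpha$. Updating the coordinates in a set $S$ by $\theta h_i$ changes the dual by exactly

$$\frac\theta n\sum_{i\in S}h_ig_i-\frac{\theta^2}{2\lambda n^2}\Big\|\sum_{i\in S}h_ix_i\Big\|^2.\tag{3}$$

Mini-batch SDCA [1] takes $\theta=1$ and lets $h_i$ be $\lambda ng_i/v_i$ clipped to $[-\alpha_i,1-\alpha_i]$. The weights $v_i\approx1+b\sigma^2$ protect against the whole batch moving together.

By (1), the iterates of an ascent method have little mass when $P^*$ is small. The proposed updates need not, because many similar examples lying just inside the margin can all move at once and gain almost nothing. We therefore take $v_i=1$ and discard every update with $|g_i|\le\tau$. Each unit of mass that moves then earns at least $\tau$ in the first term of (3), and a line search can scale an overly large update down without losing too much.

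> **Algorithm 1: Thresholded mini-batch SDCA**
>
> Input: $\eta$. Set $\alpha=0$ and $\xi=1$. Repeat:
>
> 1. With probability $p$, find the multiple $w$ of $w_\alpha$ that minimizes $P$, and test whether $P(w)\le(1+\xi)D(\alpha)$. If the test passes and $\xi\le\eta$, return $(w,\alpha)$. If it passes and $\xi>\eta$, halve $\xi$ and begin the next iteration.
> 2. Set $\tau=\xi/24$ and draw $S$.
> 3. For $i\in S$ in parallel: if $|g_i|>\tau$, let $h_i$ be $\lambda ng_i$ clipped to $[-\alpha_i,1-\alpha_i]$. Otherwise let $h_i=0$.
> 4. Choose $\theta\in[0,1]$ to maximize (3), and set $\alpha_i\leftarrow\alpha_i+\theta h_i$ for $i\in S$.

The method needs neither $P^*$ nor any spectral quantity. Step 4 has a closed form and adds one scalar to each machine's message. Step 1 is a one-dimensional problem in the $n$ margins. Adaptive aggregation of dual updates appears in [2, 16], and the halving of the tolerance resembles lazy conditional gradient methods [17].

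## 4 Pooling

### 4.1 Motivation

For acceleration we use entropic smoothing [18]. Let $\mathrm{Ent}(a)=-a\log a-(1-a)\log(1-a)$. For $\mu\in[0,1]$ and $\gamma\in(0,1]$, define the *soft loss*

$$\phi(z)=\gamma\log\big(1+e^{(\mu-z)/\gamma}\big)=\max_{a\in[0,1]}\ a(\mu-z)+\gamma\,\mathrm{Ent}(a).$$

The maximizer is $\mathrm{sig}((\mu-z)/\gamma)$, where $\mathrm{sig}(t)=1/(1+e^{-t})$. The choice $(\mu,\gamma)=(0,1)$ gives logistic regression, while $\mu=1$ with small $\gamma$ approximates the hinge. Let $P_\gamma$ be (P) with this loss. Its dual is

$$D_\gamma(\alpha)=\mu\bar\alpha+\tfrac\gamma n\textstyle\sum_i\mathrm{Ent}(\alpha_i)-\tfrac\lambda2\|w_\alpha\|^2 .$$

We write $G_\gamma$ for the gap and $(w^\circ,\alpha^\circ)$ for the optimal pair.

If $\bar\alpha^\circ\le q$, the Hessian of the average loss at $w^\circ$ has norm at most $\sigma_q^2/\gamma$. Elsewhere it can be of order $\sigma^2/\gamma$, and accelerated stochastic iterates need not stay near $w^\circ$. Restricting the dual to $K_q$ would make the smaller bound global, but it would couple all the examples. We impose the restriction on small random groups instead.

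### 4.2 The Pooled Objective

For the pooled method, assume $\lambda\le1$ and, to avoid rounding, that $n,b,C$ are powers of two. Given $q\in(0,1]$ and $\delta\in(0,1/e]$, set

$$\Lambda=\log(n/\delta),\qquad m=\text{the largest power of two}\le\min\{b,\Lambda/q\},\qquad k=2mq+\Lambda .$$

Split the examples once, uniformly at random, into $N=n/m$ pools $I_1,\dots,I_N$ of size $m$. Define

$$f_j(w)=\max\Big\{\tfrac1m\textstyle\sum_{i\in I_j}\big[a_i(\mu-x_i^Tw)+\gamma\,\mathrm{Ent}(a_i)\big]:\ a\in[0,1]^{I_j},\ \sum_ia_i\le k\Big\},$$

and put $f=\frac1N\sum_jf_j$ and $F=f+\frac\lambda2\|\cdot\|^2$. The unique maximizer is

$$a_i=\mathrm{sig}\big((\mu-x_i^Tw-t_j)/\gamma\big),\tag{4}$$

where $t_j\ge0$ is the smallest shift for which the cap holds. Hence $\nabla f_j(w)=-\frac1m\sum_{i\in I_j}a_ix_i$, and the only extra work is one scalar equation per pool.

Capping weights within a batch is used in [19, 20] to optimize top-$k$ and robust objectives. Here the caps are slack at the solution, and they serve only to improve conditioning.

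**Lemma 2 (Pooling).** For every choice of pools, each $f_j$ is convex and $\frac{k}{m\gamma}$-smooth, and $f$ is $\sigma^2_{k/m}/\gamma$-smooth on all of $\mathbb R^d$. If $\bar\alpha^\circ\le q$, then with probability at least $1-\delta$ the minimizer of $F$ is $w^\circ$ and $F(w^\circ)=P_\gamma(w^\circ)$.

### 4.3 The Accelerated Method

We minimize $F$ by a loopless form of Katyusha [5–7], with

$$H=\frac{\sigma^2_{k/m}}\gamma,\qquad V=\frac k{b\gamma},\qquad\rho=\min\Big\{\frac p2,\ \sqrt{\frac\lambda{H+2V/p}}\Big\}.$$

> **Algorithm 2: Pooled accelerated method**
>
> Set $w=z=\tilde w=0$. Repeat $T$ times:
>
> 1. Set $y=\rho z+\frac p2\tilde w+(1-\rho-\frac p2)w$.
> 2. Draw a set $J$ of $b/m$ pools by standard or distributed sampling, and set $\hat g=\nabla f(\tilde w)+\frac mb\sum_{j\in J}(\nabla f_j(y)-\nabla f_j(\tilde w))$.
> 3. Set $z^+=(z-\rho\hat g/\lambda)/(1+\rho)$ and $w^+=y+\rho(z^+-z)$.
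> 4. With probability $p$, set $\tilde w\leftarrow w$. Then set $(w,z)\leftarrow(w^+,z^+)$.
>
> Return $w$ and $\alpha_i=\mathrm{sig}((\mu-x_i^Tw)/\gamma)$.

If the data is shuffled once before it is distributed and $m\le b/C$, every pool can be kept on one machine. Otherwise the machines that share a sampled pool must also exchange its $m$ margins.

Any upper bound may replace $\sigma_{k/m}^2$, and $k/m$ is always available. Alternatively, one can try dyadic values of $q$ and $\rho$ and keep the output with the smallest gap, at a polylogarithmic cost.

## 5 Convergence Guarantees

Proofs are in the appendix. All implicit constants are universal.

**Theorem 3 (Hinge Loss).** For any data and any $(C,b)$-distributed sampling, Algorithm 1 returns a pair with $G(w,\alpha)\le\eta P^*$. Its expected number of iterations is

$$O\Big(\frac nb\log\frac2\eta+\frac{\beta_*}{b\lambda\eta}\Big),\qquad\text{where }\ \beta_*\le1+b\min\{\sigma^2,P^*\}.$$

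**Theorem 4 (Soft Loss, Accelerated).** Suppose $\bar\alpha^\circ\le q$. With probability at least $1-\delta$ over the pools, the output of Algorithm 2 satisfies

$$\mathbb E\,G_\gamma(w,\alpha)\le\frac{14\,e^{-\rho T/2}}{\lambda^2\gamma^2},\qquad\text{where }\ \frac1\rho=O\Big(\frac nb+\frac1b\sqrt{\frac{n\Lambda}{\lambda\gamma}}+\frac{\sigma_q}{\sqrt{\lambda\gamma}}\Big).$$

For logistic regression, the hypothesis holds whenever $q$ is at least the optimal objective value.

**Theorem 5 (Hinge Loss, Accelerated).** Let $\min\{1,4P^*\}\le q\le1$ and $0<\epsilon\le P^*$. Run Algorithm 2 with

$$\mu=1,\qquad\gamma=\frac{\epsilon}{8q\log(e/q)},\qquad T\ge\frac2\rho\log\frac{19}{\lambda^2\gamma^2\epsilon}.$$

With probability at least $1-\delta$ over the pools, $\mathbb E\,G(w,\alpha)\le\epsilon$. In particular, for $q=\Theta(P^*)$ and $\epsilon=\eta P^*$ it suffices to take

$$T=\tilde O\Big(\frac nb+\frac1b\sqrt{\frac n{\lambda\eta}}+\frac{\sigma_*}{\sqrt{\lambda\eta}}\Big).$$

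Here $\tilde O$ hides logarithms of $n$, $1/\lambda$, $1/\eta$ and $1/\delta$.

## 6 Guarantees and Speedups for Specific Data

The table compares iteration counts for the SVM, ignoring logarithms. The published hinge-loss bounds have the absolute accuracy $\eta P^*$ where the table has $\eta$. We credit them with the larger quantity, because the smoothing in Lemma 13 can be used with any solver. For logistic regression, set $\eta=1$ in the first, second and fourth rows.

| Method | Iterations | $\lambda=1/n$, margin $1/B$, constant $\sigma$ and $\eta$ |
|---|---|---|
| Mini-batch SDCA [1] | $\frac nb+\frac1{b\lambda\eta}+\frac{\sigma^2}{\lambda\eta}$ | $n$ |
| Katyusha [5, 7] | $\frac nb+\frac1b\sqrt{\frac n{\lambda\eta}}+\frac\sigma{\sqrt{\lambda\eta}}$ | $n/b+\sqrt n$ |
| Algorithm 1 | $\frac nb+\frac1{b\lambda\eta}+\frac{\sigma_*^2}{\lambda\eta}$ | $n/b+B^2$ |
| Algorithm 2 | $\frac nb+\frac1b\sqrt{\frac n{\lambda\eta}}+\frac{\sigma_*}{\sqrt{\lambda\eta}}$ | $n/b+B$ |

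**No spread.** Since $\sigma_*^2\le P^*$, the bound of Theorem 3 decreases linearly up to $b=(1+\lambda n\eta)/P^*$ on any data. If some $w$ of norm $B$ has average hinge loss $L$, then $P^*\le L+\lambda B^2/2$. The terms that do not shrink with $b$ are then at most $(B^2+L/\lambda)/\eta$ for Algorithm 1, and the square root of this for Algorithm 2. The last column is the case $L=0$.

**Isotropic data.** The restricted norm can be much smaller than both $\sigma^2$ and $P^*$.

**Proposition 6.** Let the unlabeled examples be independent and uniform on the unit sphere, and let $1/n\le q\le1$. With probability at least $1-2^{-d}$, for all labelings,

$$\sigma_q^2=O\big(\sigma^2q\log(e/q)+1/n\big).$$

Applying this to dyadic values of $q$ shows that $\beta_*=O(1)$ up to $b\approx\min\{n,1/(\sigma^2P^*)\}$, ignoring a logarithm. So low error multiplies the benefit of spread, as smoothness does in [1].

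## 7 Comparison with Fixed Weights and CoCoA+

The weights in [1] are chosen to satisfy an expected separable overapproximation (ESO):

$$\mathbb E\Big\|\sum_{i\in S}h_ix_i\Big\|^2\le p\sum_iv_ih_i^2\qquad\text{for all }h.\tag{5}$$

Neither this condition nor the weight formulas in [1] depend on the labels. No such choice of weights can give Theorem 3.

**Theorem 7 (Fixed Weights).** Let $n\ge10$ and $\lambda=1/n$, and take the unlabeled examples $(e_0+e_i)/\sqrt2$ for $i=1,\dots,n$. Fix any sampling with marginals $b/n$ and any weights satisfying (5). There is a labeling with $P^*\le3/n$ on which mini-batch SDCA, started at zero, has

$$\mathbb E\,D(\alpha^{(t)})\le\tfrac45P^*\qquad\text{for all }t\le n/24 .$$

The same holds for averages of these iterates.

On this instance $\beta_*\le4$, so Algorithm 1 needs $O(n/(b\eta))$ iterations. For $b=n$ and constant accuracy, this is $O(1)$ against $\Omega(n)$.

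Now consider CoCoA+ [15] on a distributed sample, with its safe damping $C$ and exact local solves. Machine $c$ maximizes

$$\frac1n\sum_{i\in S^c}h_ig_i-\frac C{2\lambda n^2}\Big\|\sum_{i\in S^c}h_ix_i\Big\|^2\tag{6}$$

over feasible updates of its sample $S^c$, and the updates are added.

**Proposition 8.** If steps 3 and 4 of Algorithm 1 are replaced by this CoCoA+ update, Theorem 3 holds with $C\beta_*$ in place of $\beta_*$.

For $b=n$ and $C\ll n$, CoCoA+ is therefore much faster than fixed-weight SDCA on the instance of Theorem 7. The threshold recovers this advantage without local solves and without the factor $C$.

Theorem 7 concerns one family of methods. We do not claim that Theorem 5 is optimal among all algorithms, and we have not tested either method numerically.

## References

1. M. Takáč, P. Richtárik, N. Srebro. Distributed mini-batch SDCA. arXiv:1507.08322, 2015.
2. M. Takáč, A. Bijral, P. Richtárik, N. Srebro. Mini-batch primal and dual methods for SVMs. ICML, 2013.
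3. S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.
4. Z. Qu, P. Richtárik, T. Zhang. Quartz: randomized dual coordinate ascent with arbitrary sampling. NIPS, 2015.
5. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.
6. D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.
7. X. Qian, Z. Qu, P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. JMLR, 2021.
8. A. Cotter, O. Shamir, N. Srebro, K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. NIPS, 2011.
9. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. NeurIPS, 2021.
10. E. Hazan, T. Koren, N. Srebro. Beating SGD: learning SVMs in sublinear time. NIPS, 2011.
11. A. Cotter, S. Shalev-Shwartz, N. Srebro. The kernelized stochastic batch perceptron. ICML, 2012.
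12. N. Soheili, J. Peña. A smooth perceptron algorithm. SIAM J. Optim., 2012.
13. Y. Jin, L. Huang, J. Li. SVM via saddle point optimization: new bounds and distributed algorithms. arXiv:1705.07252.
14. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity, 2026. See also their Fast, parallel, query-efficient binary classification, arXiv:2607.04062.
15. C. Ma, V. Smith, M. Jaggi, M. Jordan, P. Richtárik, M. Takáč. Adding vs. averaging in distributed primal-dual optimization. ICML, 2015.
16. C.-P. Lee, D. Roth. Distributed box-constrained quadratic optimization for dual linear SVM. ICML, 2015.
17. G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. ICML, 2017.
18. Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
19. K. Kawaguchi, H. Lu. Ordered SGD. AISTATS, 2020.
20. D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
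21. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Technical Results

**Lemma 9 (Sampling).** For a distributed sampling $S$ with marginals $p$ and any vectors $z_i$,

$$\mathbb E\Big\|\sum_{i\in S}z_i-p\sum_iz_i\Big\|^2\le p\sum_i\|z_i\|^2.$$

*Proof.* The parts are independent, so consider one part, of size $M$. If $M=1$ its variance is zero. Otherwise the variance is $p(1-p)\frac M{M-1}\big(\sum\|z_i\|^2-\frac1M\|\sum z_i\|^2\big)$, and $(1-p)M\le M-1$. ∎

**Lemma 10 (Weighted Cauchy–Schwarz).** Let $c_i\ge0$, with $h_i=0$ whenever $c_i=0$. Then

$$\Big\|\sum_ih_ix_i\Big\|^2\le\Big\|\sum_ic_ix_ix_i^T\Big\|\sum_{i:c_i>0}\frac{h_i^2}{c_i}.$$

*Proof.* For each unit vector $u$, apply Cauchy–Schwarz to $\sum_i(h_i/\sqrt{c_i})(\sqrt{c_i}\,x_i^Tu)$. ∎

Define the restricted primal objective and the restricted gap by

$$R_q(w)=\max_{u\in K_q}\tfrac1n\textstyle\sum_iu_i(1-x_i^Tw)+\tfrac\lambda2\|w\|^2,\qquad\Gamma(\alpha)=R_q(w_\alpha)-D(\alpha).$$

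Since $\frac1n\sum_i\alpha_ig_i=\bar\alpha-\lambda\|w_\alpha\|^2$, we have

$$\Gamma(\alpha)=\max_{u\in K_q}\tfrac1n\textstyle\sum_i(u_i-\alpha_i)g_i.\tag{7}$$

The next lemma is a version of the rescaling argument of [10, 11].

**Lemma 11 (Rescaling).** If $R_q(w)\le q/2$, then $P(cw)\le R_q(w)$ for some $c\in[1,2]$.

*Proof.* By linear programming duality there is $t\ge0$ with

$$R_q(w)=tq+\tfrac1n\textstyle\sum_i(1-t-x_i^Tw)_++\tfrac\lambda2\|w\|^2.$$

Hence $t\le1/2$, and

$$P\Big(\frac w{1-t}\Big)\le\frac{R_q(w)-tq}{(1-t)^2}\le\frac{1-2t}{(1-t)^2}R_q(w)\le R_q(w).\qquad∎$$

**Lemma 12 (Expected dual increase).** Let $\beta=1+b\sigma_q^2$. If $\alpha\in K_q$ and $\Gamma(\alpha)\ge3\tau q$, then steps 2–4 of Algorithm 1 increase $D$ in expectation by at least

$$\frac{\tau q}2\min\Big\{p,\frac{\lambda\tau b}\beta\Big\}.$$

*Proof.* Define $h_i$ by step 3 for every $i$, and note that $h_ig_i\ge0$. Put

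$$s=\min\{1,\lambda n\tau\},\qquad\tilde h=h/s,\qquad W=\frac1{n\tau}\sum_i|\tilde h_i||g_i|.$$

We first show that $W\ge q$. Let $u$ attain (7). If $|g_i|>\tau$, then $h_i$ maximizes $tg_i$ over those $t\in[-\alpha_i,1-\alpha_i]$ with $|t|\le\lambda n|g_i|$. The point $s(u_i-\alpha_i)$ is among them, so $\tilde h_ig_i\ge(u_i-\alpha_i)g_i$. If $|g_i|\le\tau$, then $\tilde h_ig_i=0\ge(u_i-\alpha_i)g_i-\tau|u_i-\alpha_i|$. Averaging over $i$ gives $\tau W\ge\Gamma(\alpha)-2\tau q\ge\tau q$.

Next we bound the interference. Whenever $h_i\ne0$ we have $|g_i|/\tau\ge1$ and $|h_i|\le\min\{1,\lambda n|g_i|\}\le s|g_i|/\tau$. Therefore

$$\tfrac1n\textstyle\sum_i\max\{|\tilde h_i|,\tilde h_i^2\}\le W.$$

Let $c_i=\min\{1,|\tilde h_i|\}$. Then $c\in K_W$, and $\tilde h_i^2/c_i=\max\{|\tilde h_i|,\tilde h_i^2\}$ when $c_i>0$. By Lemma 10, (2) and $W\ge q$,

$$\Big\|\tfrac1n\textstyle\sum_i\tilde h_ix_i\Big\|^2\le\sigma_W^2W\le\dfrac{W^2\sigma_q^2}q,\qquad\tfrac1n\sum_i\tilde h_i^2\le W\le\dfrac{W^2}q.$$

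The line search does at least as well as any $\theta\in[0,1]$ fixed before $S$ is drawn. For such a $\theta$, put $\zeta=\theta psW$. By (3) and Lemma 9, the expected increase is at least

$$\zeta\tau-\frac{\zeta^2}{2\lambda q}\Big(\sigma_q^2+\frac1b\Big)=\zeta\tau-\frac{\zeta^2\beta}{2\lambda qb}.$$

Take $\zeta=q\min\{p,\lambda\tau b/\beta\}$. This is at most $psq\le psW$, so it corresponds to some $\theta\le1$. The increase is then at least $\zeta\tau/2$. ∎

**Lemma 13 (Smoothing).** With the parameters of Theorem 5, $\bar\alpha^\circ\le q$. Moreover, for all $w$ and all feasible $\alpha$,

$$G(w,\alpha)\le\tfrac87G_\gamma(w,\alpha)+\tfrac\epsilon7.$$

*Proof.* We have $P\le P_\gamma$ and $\mathrm{Ent}(a)\le a\log(e/a)\le q+a\log(1/q)$, where the last bound is the tangent at $a=q$. Hence

$$G\le G_\gamma+\gamma q+\gamma\bar\alpha\log(1/q).$$

If $q=1$, both claims follow at once. Otherwise $P^*\le q/4$, and (1) gives $\bar\alpha\le3P^*+G\le\frac34q+G$. Since $\gamma\log(e/q)=\epsilon/(8q)\le1/8$, we obtain $G\le G_\gamma+\epsilon/8+G/8$, which is the stated inequality. At $(w^\circ,\alpha^\circ)$ it gives $G\le q/7$, so $\bar\alpha^\circ\le\frac34q+\frac17q\le q$. ∎

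## B Proofs

### B.1 Proof of Lemma 2

Each $f_j$ is a maximum of affine functions and hence convex. Let $a,a'$ be given by (4) at $w,w'$, with shifts $t_j,t_j'$, and put $c=(a+a')/2$. A positive shift forces its pool to have mass exactly $k$, so

$$(t_j-t_j')\sum_{i\in I_j}(a_i-a_i')\ge0 .$$

Let $\mathrm{logit}$ be the inverse of $\mathrm{sig}$. The logarithmic mean is at most the arithmetic mean, so

$$(a_i-a_i')(\mathrm{logit}\,a_i-\mathrm{logit}\,a_i')\ge(a_i-a_i')(\log a_i-\log a_i')\ge(a_i-a_i')^2/c_i.$$

Let $I$ be any union of pools and put $r=\sum_{i\in I}(a_i-a_i')x_i$. Summing over $I$ and substituting (4) gives

$$\gamma\sum_{i\in I}\frac{(a_i-a_i')^2}{c_i}\le-r^T(w-w')\le\|r\|\,\|w-w'\|.$$

Together with Lemma 10, this yields

$$\|r\|\le\gamma^{-1}\Big\|\sum_{i\in I}c_ix_ix_i^T\Big\|\,\|w-w'\|.$$

For a single pool the matrix norm is at most $k$. For the union of all pools it is at most $n\sigma^2_{k/m}$, because $c\in K_{k/m}$. This proves both smoothness claims.

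For the last claim, note that $\alpha^\circ$ does not depend on the pools. By [21, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Thus

$$\mathbb E\exp\Big(\sum_{i\in I_j}\alpha_i^\circ\Big)\le\big(1+(e-1)q\big)^m\le e^{2mq}.$$

By Markov's inequality, $\alpha^\circ$ violates a given cap with probability at most $e^{-\Lambda}=\delta/n$. So it satisfies all caps with probability at least $1-\delta$. On this event $\alpha^\circ$, being the uncapped maximizer at $w^\circ$, is also the capped one. Hence $F(w^\circ)=P_\gamma(w^\circ)$ and $\nabla F(w^\circ)=\nabla P_\gamma(w^\circ)=0$. ∎

### B.2 Proof of Theorem 3

Put $q=4P^*$, so that $\beta\le4\beta_*$ by (2). The dual value starts at zero and never decreases. By (1), every iterate therefore lies in $K_q$. A returned pair has $G\le\eta D(\alpha)\le\eta P^*$.

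Call the iterations that share a value of $\xi$ a *stage*. At the start of a stage,

$$P^*-D(\alpha)\le2\xi P^*=12\tau q.\tag{8}$$

This is clear for $\xi=1$. For later stages it follows from the test just passed.

Call an iterate *good* if $\Gamma(\alpha)\le3\tau q=\xi P^*/2$. A good iterate has $R_q(w_\alpha)\le\frac32P^*\le q/2$. By Lemma 11, the best multiple $w$ of $w_\alpha$ satisfies

$$P^*\le P(w)\le D(\alpha)+\xi P^*/2 .$$

This gives $P^*\le2D(\alpha)$, and then $P(w)\le(1+\xi)D(\alpha)$. So every iteration that starts at a good iterate ends the stage with probability $p$. A stage has at most $1/p$ such iterations in expectation.

Every other iteration of the stage, except possibly the last, makes an update to which Lemma 12 applies. All increases are nonnegative and their total is bounded by (8). The expected number of these updates is therefore at most $24\max\{1/p,\ \beta/(\lambda\tau b)\}$.

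The expected length of a stage is thus at most $26n/b+576\beta/(b\lambda\xi)$. There are $1+\lceil\log_2(1/\eta)\rceil$ stages, and the values of $1/\xi$ sum to at most $4/\eta$. ∎

### B.3 Proof of Theorem 4

Condition on the event in Lemma 2. The remaining argument follows [5–7], and we include it to cover our sampling and parameters.

Let $\ell(u)=f(y)+\nabla f(y)^T(u-y)$. The estimate $\hat g$ is unbiased for $\nabla f(y)$. Convexity and smoothness of $f_j$ give

$$\|\nabla f_j(\tilde w)-\nabla f_j(y)\|^2\le\tfrac{2k}{m\gamma}\big(f_j(\tilde w)-f_j(y)-\nabla f_j(y)^T(\tilde w-y)\big).$$

Applying Lemma 9 to the pools, we get

$$\mathbb E\|\hat g-\nabla f(y)\|^2\le2V\big(f(\tilde w)-\ell(\tilde w)\big).\tag{9}$$

Smoothness of $f$, Young's inequality and $\rho^2(H+2V/p)\le\lambda$ give

$$f(w^+)\le f(y)+\rho\hat g^T(z^+-z)+\tfrac\lambda2\|z^+-z\|^2+\tfrac p{4V}\|\hat g-\nabla f(y)\|^2.\tag{10}$$

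Let $\psi=\frac\lambda2\|\cdot\|^2$ and $Z=\psi(z-w^\circ)$, and mark updated quantities by $+$. The point $z^+$ minimizes the $\lambda(1+\rho)$-strongly convex function $u\mapsto\rho\hat g^T(u-z)+\rho\psi(u)+\psi(u-z)$. Comparing its value with the value at $w^\circ$,

$$\rho\hat g^T(z^+-z)+\rho\psi(z^+)+\psi(z^+-z)+(1+\rho)Z^+\le\rho\hat g^T(w^\circ-z)+\rho\psi(w^\circ)+Z.\tag{11}$$

Write $\omega=1-\rho-p/2\ge0$. Since $\ell$ is affine, $f(y)=\rho\ell(z)+\frac p2\ell(\tilde w)+\omega\ell(w)$. Add (10) and (11), take expectations, and use (9) and $\ell\le f$:

$$\mathbb E\big[f(w^+)+\rho\psi(z^+)+(1+\rho)Z^+\big]\le\rho F(w^\circ)+\tfrac p2f(\tilde w)+\omega f(w)+Z.$$

Let $A=F(w)-F(w^\circ)$ and $\tilde A=F(\tilde w)-F(w^\circ)$. Because $w^+=\rho z^++\frac p2\tilde w+\omega w$ and $\psi$ is convex,

$$\mathbb E\big[A^++(1+\rho)Z^+\big]\le\omega A+\tfrac p2\tilde A+Z.$$

Step 4 gives $\mathbb E\tilde A^+=(1-p)\tilde A+pA$. Set $\kappa=(p+\rho)/(2p)\le1$ and $\Psi=A+\kappa\tilde A+(1+\rho)Z$. Then

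$$\mathbb E\Psi^+\le(1-\tfrac\rho2)A+(\kappa-\tfrac\rho2)\tilde A+Z\le(1-\tfrac\rho2)\Psi.$$

Initially $Z\le A=\tilde A\le P_\gamma(0)\le2$, so $\Psi\le7$. By strong convexity, the output satisfies $\mathbb E\|w-w^\circ\|^2\le14e^{-\rho T/2}/\lambda$.

The returned $\alpha$ is the uncapped maximizer at $w$, so $\nabla P_\gamma(w)=\lambda(w-w_\alpha)$. Since $P_\gamma$ is $(\lambda+\frac1{4\gamma})$-smooth and $\lambda,\gamma\le1$,

$$G_\gamma(w,\alpha)=\frac\lambda2\|w-w_\alpha\|^2=\frac{\|\nabla P_\gamma(w)\|^2}{2\lambda}\le\frac{\|w-w^\circ\|^2}{\lambda\gamma^2}.$$

This proves the bound on the gap.

To estimate $\rho$, note that the choice of $m$ gives $k\le3\Lambda$ and $k/m\le4q+2\Lambda/b$. By (2),

$$H\le\frac{4\sigma_q^2+2\Lambda/b}\gamma,\qquad\frac Vp\le\frac{3n\Lambda}{b^2\gamma}.$$

The bound on $1/\rho$ follows because $1/b\le n/b^2$.

For logistic regression, $\alpha_i^\circ=\mathrm{sig}(-x_i^Tw^\circ)\le\log(1+e^{-x_i^Tw^\circ})$. Hence $\bar\alpha^\circ$ is at most the optimal value. ∎

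### B.4 Proof of Theorem 5

Lemma 13 verifies the hypothesis of Theorem 4. The two results together give $\mathbb E\,G\le\frac87\cdot\frac{14}{19}\epsilon+\frac17\epsilon\le\epsilon$. When $q=\Theta(P^*)$ and $\epsilon=\eta P^*$, we have $\gamma=\Theta(\eta/\log(e/q))$, and $\sigma_q=O(\sigma_*)$ by (2). ∎

### B.5 Proof of Proposition 6

The matrices $x_ix_i^T$ do not depend on the labels. With $M=\lceil qn\rceil$,

$$n\sigma_q^2\le\max_{|I|=M}\Big\|\sum_{i\in I}x_ix_i^T\Big\|.$$

For a unit vector $u$, the even moments of $\sqrt d\,x_i^Tu$ are at most those of a standard Gaussian. Hence $\mathbb E\,e^{d(x_i^Tu)^2/4}\le\sqrt2$, and for fixed $I$ and $u$,

$$\Pr\Big[\sum_{i\in I}(x_i^Tu)^2>4t/d\Big]\le2^Me^{-t}.$$

Take $t=M\log(2en/M)+3d$. Apply a union bound over the at most $(en/M)^M$ sets $I$ and a $\frac14$-net of the sphere with at most $9^d$ points. The failure probability is at most $(9/e^3)^d\le2^{-d}$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net, so $\sigma_q^2\le8t/(dn)$. Finally, $\sigma^2\ge1/d$ because $\frac1n\sum_ix_ix_i^T$ has trace one. ∎

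### B.6 Proof of Theorem 7

Apply (5) and Jensen's inequality with $h$ equal to the vector of labels. This gives $p^2n^2/2\le p\sum_iv_i$, so some index $j$ has $v_j\ge b/2$. Label example $j$ negative and all others positive. With $r=\sum_{i\ne j}\alpha_i-\alpha_j$,

$$nD(\alpha)=r-\tfrac14r^2+2\alpha_j-\tfrac14\|\alpha\|^2\le1+2\alpha_j.\tag{12}$$

Thus $nP^*\le3$. Taking $\alpha_j=1$ and $\alpha_i=3/(n-1)$ for $i\ne j$ shows that $nP^*\ge5/2$.

By (3) and (5), an iteration increases $D$ in expectation by at least

$$\frac pn\sum_i\Big(h_ig_i-\frac{v_ih_i^2}{2\lambda n}\Big)\ge0 ,$$

so $\mathbb E\,D(\alpha^{(t)})\ge0$. By (1), $\frac\lambda2\|w_\alpha\|^2=\bar\alpha-D(\alpha)\le4P^*-2D(\alpha)$. Hence $\mathbb E\|w_{\alpha^{(t)}}\|^2\le24$, and $\mathbb E|g_j|\le6$ at every iteration.

The sample is independent of the current iterate, and an update raises $\alpha_j$ by at most $|g_j|/v_j$. For $t\le n/24$ it follows that

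$$\mathbb E\,\alpha_j^{(t)}\le\frac{6tp}{v_j}\le\frac{12t}n\le\frac12 .$$

This bound passes to averages of the iterates. By (12), $\mathbb E\,D\le2/n\le\frac45P^*$. ∎

### B.7 Proof of Proposition 8

The squared norm of a sum of $C$ vectors is at most $C$ times the sum of their squared norms. So the increase in $D$ is at least the sum of the optimal values of (6), each of which is nonnegative.

Assume the hypotheses of Lemma 12. Let $u$ attain (7) and put $h=u-\alpha$, so that $(|h_i|)_i\in K_{2q}$. Write $\mathcal P_c$ for the examples on machine $c$. Lemma 10 with weights $|h_i|$ gives

$$\sum_c\Big\|\sum_{i\in\mathcal P_c}h_ix_i\Big\|^2\le n\sigma_{2q}^2\cdot2qn\le4n^2q\sigma_q^2 .$$

Also $\|h\|^2\le2qn$. Each machine does at least as well as the update $\theta h$ restricted to its sample, for any $\theta\in[0,1]$. With $\zeta=\theta p$, Lemma 9 bounds the expected increase from below by

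$$3\tau q\zeta-\frac{2Cq\beta}{\lambda b}\zeta^2.$$

At $\zeta=\min\{p,\lambda\tau b/(C\beta)\}$ this is at least $\tau q\zeta$. The conclusion of Lemma 12 therefore holds with $C\beta$ in place of $\beta$, and the proof of Theorem 3 applies unchanged. ∎
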